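# When Is Leave-One-Out the Least Variable Cross-Validation Estimator? An Exact Leverage Threshold for Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

We compare cross-validation (CV) estimators of the generalization error of least squares regression with an arbitrary fixed design. For every sample size $n$ and test set size $2\le n_2\le n/2$ we find an exact threshold $h^*(n,n_2)$ for the leverages. If no leverage exceeds $h^*$, the leave-one-out estimate is at most the leave-$n_2$-out estimate for every response vector. Its variance is then at most that of $k$-fold or random-split CV, under normal errors with any covariance matrix. Both statements become false when $h^*$ is replaced by a larger number. The threshold always exceeds $0.232$ and tends to $2-\sqrt3$ as $n_2/n\to0$. We extend the variance comparison to independent, identically distributed errors with a finite fourth moment. We also determine how badly it can fail. For independent normal errors of equal variance and leverages at most $h$, the largest ratio of the leave-one-out variance to the $k$-fold variance is asymptotic to $\frac4{27}(1-\frac1k)^2/(1-h)$ as $h\to1$.

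**Keywords:** cross-validation, fixed design, generalization error, leave-one-out, leverage, variance

## 1. Introduction

Anyone who estimates a generalization error by cross-validation must decide how many observations to hold out. A familiar argument says that holding out only one gives a highly variable estimate, because the training sets nearly coincide (Hastie, Tibshirani and Friedman, 2001, Section 7.10). Asymptotic calculations for least squares point the other way (Burman, 1989).

Markatou, Tian, Biswas and Hripcsak (2005) approximated the variance of CV for the sample mean and for regression with a fixed design. Their results order the estimators differently in the two cases. Leave-one-out has the smallest approximate variance for the mean (their Table 6) and the largest for regression (their Table 14). The differences are too small for the approximation to resolve, but they raise a question. Can the design matrix reverse the order, and which feature of the design decides this?

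We show that the answer is governed by the leverages. Up to an explicit threshold, leave-one-out has the smallest variance, whatever the sample size and the number of regressors. The reason is a deterministic inequality: on every data set, the leave-one-out estimate is at most the average of the hold-out estimates. Beyond the threshold this inequality can fail with a single regressor. When leverages approach one, leave-one-out can have the larger variance by an unbounded factor, even for independent normal errors of equal variance. We find the sharp constant in that factor.

Section 2 gives the notation and reviews earlier work. Section 3 treats the sample mean, regression with bounded leverage, and regression with high leverage. Section 4 contains numerical illustrations and Section 5 a discussion. Supporting proofs are in the appendices.

## 2. Framework and Related Work

### 2.1 The Framework and the Cross-Validation Estimators

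Let $X$ be a fixed $n\times p$ matrix with rows $x_i^\top$, $p\ge1$, and let $y\in\mathbb R^n$ be the response. A test set $T\subset\{1,\dots,n\}$ has $n_2$ elements. Its complement $S$, the training set, has $n_1=n-n_2$ elements. The following is assumed throughout.

**Assumption 1.** We have $2\le n_2\le n/2$, and $X_S$ has rank $p$ for every training set $S$.

Predictions depend only on the column space of $X$, so we take $X^\top X=I$. Put
$$H=XX^\top,\qquad M=I-H,\qquad e=My,\qquad h_i=H_{ii},\qquad d_i=1-h_i .$$
The $h_i$ are the *leverages*. Assumption 1 implies $d_i>0$.

Let $\hat\beta_S$ be the least squares estimator computed from $S$. The test set error is $\hat\mu(T)=|y_T-X_T\hat\beta_S|^2/n_2$. A *random scheme* is an estimator
$$\hat\mu=\frac1J\sum_{j=1}^J\hat\mu_j,\qquad \hat\mu_j=\hat\mu(T_j),$$
where $(T_1,\dots,T_J)$ is independent of $y$ and each $T_j$ is uniformly distributed. The test sets may depend on one another.

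This definition covers independent splits, called complete random selection by Markatou et al. (2005). It covers $k$-fold CV with a uniformly random partition, for which $n_2=n/k$, and repeated $k$-fold CV. It also covers the *leave-$n_2$-out* estimator $\bar\mu$, the average of $\hat\mu(T)$ over all $T$. Every random scheme satisfies
$$E(\hat\mu\mid y)=\bar\mu. \tag{2.1}$$
Variances are taken over the splits and over the mean-zero errors in the model $y=X\beta+\varepsilon$. Statements about a given $y$ require no model.

We use the standard deletion formula (see Shao, 1993) in the following form. Let
$$V=X_S^\top X_S,\qquad g=X_T^\top e_T,\qquad \psi(v)=v^{-1}+v^{-2}.$$
Since $X^\top e=0$, the test residuals are $e_T+X_TV^{-1}g$. Using $X_T^\top X_T=I-V$ we obtain
$$n_2\,\hat\mu(T)=|e_T|^2+g^\top\psi(V)g. \tag{2.2}$$
The same calculation for single observations gives the leave-one-out estimator (Allen, 1974):
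$$n\,\hat\mu_{\rm loo}=\sum_i e_i^2\{1+h_i\psi(d_i)\}=y^\top Ay,\qquad A=M\,\mathrm{diag}(d_i^{-2})\,M. \tag{2.3}$$
Likewise $n\bar\mu=y^\top\bar Qy$ for a positive semidefinite matrix $\bar Q=M\bar QM$.

### 2.2 Related Work

The closest results are those of Burman (1989), whose asymptotic expansions favor leave-one-out in both bias and variance. Zhang and Yang (2015) report an unpublished calculation by Lu, which we have not seen, according to which leave-one-out also has the smallest bias and variance among leave-$n_2$-out estimators for least squares. Theorem 3.2 shows that the variance statement cannot hold for all fixed designs.

Nadeau and Bengio (2003) expressed the variance for independent splits through the correlation of two test set errors. Markatou et al. (2005) related the covariance of these errors to the overlaps
$$Y=\mathrm{Card}(S_j\cap S_{j'}),\qquad Y^*=\mathrm{Card}(T_j\cap T_{j'}),$$
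and Afendras and Markatou (2015) used the resulting approximations to select the split sizes. Arlot and Lerasle (2016) computed exact variances in density estimation.

More recently, O'Connell and Speiser (2026) gave a variance identity for independent, identically distributed (i.i.d.) observations. Under additional conditions on the learner, they deduce that leave-one-out is the best $k$-fold scheme. Pintelas (2026) found limiting variances for random designs with $p$ proportional to $n$. Nachum, Urbanke and Weinberger (2026) showed that many folds can be harmful in classification. None of these results orders the variances for a given design matrix, whose rows need not be exchangeable.

We know of no earlier leverage condition that orders the estimates themselves. Least squares estimators from subsamples average to the full-sample estimator when they are weighted by determinants (Wu, 1986), and Jensen's inequality then applies. Cross-validation uses equal weights, for which that identity fails. Indeed, the risk of least squares can increase with the sample size (Loog, Viering and Mey, 2019).

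Our proof uses two classical devices: variational lower bounds for quadratic forms in an inverse matrix (see Golub and Meurant, 2010), and the orthogonal decomposition of statistics under sampling without replacement (Bloznelis and Götze, 2001). We prove the cases that we need.

## 3. Comparison of Leave-One-Out with Random Schemes

We use the constants
$$\theta=\frac{n_2-1}{n-2},\quad \gamma=1-2\theta,\quad \tau=\theta(1-\theta),\quad \omega=\frac{n_1n_2}{n(n-1)},\quad \zeta=\frac{n_1}{n-1},$$
and the function $\nu(d)=\theta+\gamma d$. Assumption 1 gives $n\ge4$ and $1/(n-2)\le\theta\le1/2$. Note that $n\omega/n_2=\zeta$.

### 3.1 The Sample Mean Case

For the sample mean, $h_i=1/n$ and $V=n_1/n=\nu(1-1/n)$ for every training set. The average of $g^2$ over the test sets is $\omega|e|^2/n$. With $\hat\sigma^2=|e|^2/(n-1)$, formulas (2.2) and (2.3) reduce to
$$\bar\mu=\Big(1+\frac1{n_1}\Big)\hat\sigma^2,\qquad \hat\mu_{\rm loo}=\Big(1+\frac1{n-1}\Big)\hat\sigma^2 .$$
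Thus $\hat\mu_{\rm loo}<\bar\mu$ whenever $e\neq0$. By (2.1), no random scheme has a smaller variance than leave-one-out.

In regression, $V$ is random, depends on $g$, and may be nearly singular for some training sets. We therefore use an argument that needs no concentration of $V$.

### 3.2 The Regression Case

Fix $y$, let $T$ be uniform, and put $t_i=1(i\in T)-\theta$. Centering at $\theta$ rather than at $n_2/n$ makes the products $t_it_j$, $i\ne j$, uncorrelated with every $t_l$. The proof of the next lemma is in Appendix A.

**Lemma 3.1.**

(a) We have $t_i^2=\tau+\gamma t_i$, $E(t_i)=\gamma/n$ and $E(t_it_j)=\omega1(i=j)-\tau/(n-1)$. Moreover, $\omega\ge\tau+\gamma^2/n$.

(b) For fixed vectors $c_{ij}$, the sum $U=\sum_{i<j}t_it_jc_{ij}$ is uncorrelated with each $t_l$, and
$$E|U-EU|^2\le\omega\tau\,\frac{n-2}{n-3}\sum_{i<j}|c_{ij}|^2 .$$

The main step is to bound the average of (2.2) from below by a sum with one term for each observation.

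**Proposition 3.1.** Suppose that all $h_i\le3/8$, and let $\nu_i=\nu(d_i)$. For every $\lambda\ge0$,
$$E[g^\top\psi(V)g]\ \ge\ \omega\sum_ih_ie_i^2\Big\{\psi(\nu_i)-\frac{2\theta}{\nu_i^2}\Big(\lambda-\frac1{\nu_i}\Big)^2\Big\}.$$

**Proof.** For any vectors $w$ and $u$,
$$g^\top V^{-1}g\ge2w^\top g-w^\top Vw,$$
$$|V^{-1}g|^2\ge2(V^{-1}g)^\top(\lambda g-Vu)-|\lambda g-Vu|^2 .$$
Together these give
$$g^\top\psi(V)g\ge(1+2\lambda)(2w^\top g-w^\top Vw)-2u^\top g-|\lambda g-Vu|^2. \tag{3.1}$$

We will choose $w$ and $u$ linear in the $t_i$. For $a\in\mathbb R^n$ define
$$G(a)=\sum_it_ia_ix_i,\qquad R(a)=\tau\sum_ih_ia_ix_i+\sum_{i\ne j}t_it_jH_{ij}a_ix_j .$$
Then $g=G(e)$, because $X^\top e=0$. Also $V=(1-\theta)I-\sum_jt_jx_jx_j^\top$. The formula for $t_i^2$ therefore yields
$$VG(a)=G\big((\nu_ia_i)_i\big)-R(a). \tag{3.2}$$

Since $\sum_{j\ne i}H_{ij}x_j=d_ix_i$, Lemma 3.1 gives $ER(a)=\tau r(a)$, where
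$$r(a)=\sum_ih_ia_ix_i-\frac1{n-1}\sum_id_ia_ix_i .$$
The same lemma gives
$$E[G(c)^\top G(a)]=\omega\sum_ih_ic_ia_i-\frac{\tau}{n-1}\,c^\top Ha,\qquad E[G(c)^\top R(a)]=\frac{\gamma\tau}n\,c^\top Xr(a). \tag{3.3}$$

Now set
$$a_i=\frac{e_i}{\nu_i},\qquad b_i=\frac{\lambda e_i-a_i}{\nu_i},\qquad w=G(a),\qquad u=G(b),\qquad z=X^\top a .$$
By (3.2), $Vw=g-R(a)$ and $\lambda g-Vu=w+R(b)$. By (3.3) and $He=0$, the expectation of the right side of (3.1) equals
$$\omega\sum_ih_ie_i^2\psi(\nu_i)+(1+2\lambda)\frac{\gamma\tau}nz^\top r(a)+\frac{\tau|z|^2}{n-1}-\frac{2\gamma\tau}nz^\top r(b)-E|R(b)|^2. \tag{3.4}$$

The relation $\sum_i\nu_ia_ix_i=0$ says that $\gamma\sum_ih_ia_ix_i=(1-\theta)z$. Hence $\gamma r(a)=\zeta z$, and the second term of (3.4) is nonnegative. The third and fourth terms sum to at least $-\tau\gamma^2|r(b)|^2/n$. Using $\tau+\gamma^2/n\le\omega$, we see that the last three terms sum to at least
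$$-\omega\tau|r(b)|^2-E|R(b)-ER(b)|^2. \tag{3.5}$$

Let $B=\sum_ih_ib_i^2$. As $X^\top$ is a contraction, $|\sum_ih_ib_ix_i|^2\le\frac38B$. The Cauchy–Schwarz inequality gives $|\sum_id_ib_ix_i|^2\le nB$. Consequently
$$|r(b)|^2\le\Big(\frac34+\frac{2n}{(n-1)^2}\Big)B\le\Big(\frac34+\frac2{n-2}\Big)B .$$
For the variance of $R(b)$ we apply Lemma 3.1(b) with $c_{ij}=H_{ij}(b_ix_j+b_jx_i)$. Since $\sum_jH_{ij}^2=h_i$,
$$\sum_{i<j}|c_{ij}|^2\le2\sum_{i\ne j}H_{ij}^2b_i^2h_j\le\tfrac34B .$$
Finally $\tau\le\theta(n-3)/(n-2)$, so (3.5) is at least
$$-\omega\theta\Big(\frac34+\frac{2(n-3)}{(n-2)^2}+\frac34\Big)B\ \ge\ -2\omega\theta B .$$
Substituting the value of $b_i$ completes the proof. ∎

Comparison with (2.3) leads to the scalar function
$$D(d)=\zeta\,\psi(\nu(d))-\psi(d).$$
Its properties are established in Appendix A.

**Lemma 3.2.** The function $D$ has exactly one zero $d_*$ in $[5/8,1]$, and $5/8<d_*<(1+\sqrt{13})/6$. It is negative on $[5/8,d_*)$. For $d_*\le d\le1$,
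$$D(d)\ge\frac{2\theta}{\nu(d)^2}\Big(\frac1{\nu(d_*)}-\frac1{\nu(d)}\Big)^2 .$$

We define the threshold by $h^*(n,n_2)=1-d_*$. It is the unique solution $h\in(0,3/8)$ of
$$\frac{n_1}{n-1}\,\psi\Big(\frac{n_1-1-(n_1-n_2)h}{n-2}\Big)=\psi(1-h). \tag{3.6}$$
Section 3.1 shows that $D(1-1/n)>0$, so $h^*>1/n$.

**Example.** Let $p=1$ and $1/n\le h<1/2$. Take
$$x_1=x_2=\sqrt h,\qquad x_3=\dots=x_n=\sqrt{\frac{1-2h}{n-2}},\qquad y=e=(1,-1,0,\dots,0)^\top .$$
The largest leverage is $h$. We have $g=0$ unless $T$ contains exactly one of the first two observations, which happens with probability $2\omega$. In that event $g^2=h$ and $V=\nu(1-h)$. Therefore
$$n(\bar\mu-\hat\mu_{\rm loo})=2h\,D(1-h). \tag{3.7}$$

The first theorem says that no design, in any dimension, reverses the order at a lower leverage than this example does.

**Theorem 3.1.** Fix $n$ and $n_2$, and let $0<h<1$. The following statements are equivalent.

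(i) $h\le h^*(n,n_2)$.

(ii) For every $p$, every design with leverages at most $h$, and every $y\in\mathbb R^n$,
$$\hat\mu_{\rm loo}\le\bar\mu .$$

(iii) For every such design, every error distribution $N(0,\Sigma)$ with $\Sigma$ positive definite, and every random scheme,
$$\mathrm{Var}(\hat\mu_{\rm loo})\le \mathrm{Var}(\hat\mu).$$

**Proof.** Assume (i), so that all $d_i\ge d_*$. Average (2.2) over $T$ and apply Proposition 3.1 with $\lambda=1/\nu(d_*)$. This gives
$$n(\bar\mu-\hat\mu_{\rm loo})\ge\sum_ih_ie_i^2\Big\{D(d_i)-\frac{2\theta\zeta}{\nu_i^2}\Big(\lambda-\frac1{\nu_i}\Big)^2\Big\}.$$
Since $\zeta\le1$, every term is nonnegative by Lemma 3.2. This proves (ii).

Assume (ii). Then $\Delta=\bar Q-A$ is positive semidefinite. By (2.1),
$$n^2\,\mathrm{Cov}(\hat\mu_{\rm loo},\hat\mu-\hat\mu_{\rm loo})=\mathrm{Cov}(\varepsilon^\top A\varepsilon,\varepsilon^\top\Delta\varepsilon). \tag{3.8}$$
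For normal errors the right side is $2\,\mathrm{tr}(A\Sigma\Delta\Sigma)\ge0$. Hence
$$\mathrm{Var}(\hat\mu)\ge \mathrm{Var}(\hat\mu_{\rm loo})+\mathrm{Var}(\hat\mu-\hat\mu_{\rm loo}), \tag{3.9}$$
which proves (iii).

Suppose that (i) fails. Take the example with a leverage strictly between $h^*$ and $\min(h,3/8)$. By (3.7), $0\le e^\top\bar Qe<e^\top Ae$. Let $\Sigma=ee^\top+\eta I$. As $\eta\downarrow0$, the variances of $n\bar\mu$ and $n\hat\mu_{\rm loo}$ tend to $2(e^\top\bar Qe)^2$ and $2(e^\top Ae)^2$, respectively. Thus (iii) fails. ∎

Normality can be dropped when the errors are i.i.d.

**Corollary 3.1.** Suppose that all leverages are at most $\min(h^*,1-1/\sqrt2)$, which equals $h^*$ when $n\ge16$. If the errors are i.i.d. with a finite fourth moment, then (3.9) holds for every random scheme.

**Proof.** The value of the minimum is checked in Appendix A. Let $\sigma^2$ be the error variance and $\kappa\ge-2$ the excess kurtosis. Because $M\Delta M=\Delta$, the right side of (3.8) equals
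$$\sigma^4\Big\{2\,\mathrm{tr}(A\Delta)+\kappa\sum_iA_{ii}\Delta_{ii}\Big\}=\sigma^4\sum_i(2d_i^{-2}+\kappa A_{ii})\Delta_{ii}.$$
Theorem 3.1 gives $\Delta_{ii}\ge0$. Also
$$A_{ii}=1+\sum_{j\ne i}H_{ij}^2d_j^{-2}\le1+2h_i\le d_i^{-2}.$$
Every term in the sum is therefore nonnegative. ∎

**Remark.** Take all subsamples of size $n_1+2$. Averaging their leave-two-out estimates gives the exhaustive CV estimate for training size $n_1$, and averaging their leave-one-out estimates gives the one for training size $n_1+1$. Hence, if these subsamples have leverages at most $h^*(n_1+2,2)$, one more training observation cannot increase the exhaustive estimate, whatever the response.

### 3.3 The High Leverage Case

In this subsection the errors are i.i.d. $N(0,\sigma^2)$, the leverages are at most $h<1$, and $L=1/(1-h)$. Then $\mathrm{Var}(n\hat\mu_{\rm loo})=2\sigma^4\|A\|_F^2$, where $\|\cdot\|_F$ is the Frobenius norm. The first proposition, proved in Appendix B, limits how much another scheme can gain.

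**Proposition 3.2.** Let $F$ be a random $n\times n$ matrix with $MF=F$ and unit diagonal. Suppose that $P(F_{ji}\ne0)\le\alpha$ for all $j\ne i$, where $0<\alpha\le1$. Then
$$\|A\|_F^2\le\min\Big\{n,\ L,\ \frac4{27}\alpha^2L+4L^{6/7}\Big\}\,E\|FF^\top\|_F^2 .$$

We next construct designs that attain this bound asymptotically. Fix $k\ge2$ and put $\pi=1/k$ and $s=1-\pi$. Let $q\to\infty$, let $n\sim q^{5/2}$ be a multiple of $k$, and set $n_2=n/k$, $p=q-1$ and $\delta=2/q$. Define
$$X=\begin{pmatrix}\sqrt{1-\delta}\;C\\ \sqrt\delta\;Z\end{pmatrix}. \tag{3.10}$$
Here $C$ is $q\times p$, with orthonormal columns orthogonal to the vector of ones. The matrix $Z$ has orthonormal columns and evenly spread rows; it is specified in Lemma C.1.

The first $q$ observations measure effects that sum to zero. When one of them is left out, it is predicted partly from the sum of the others, so all $q$ prediction errors share a large noise term. Leaving out many of them together removes this term. The resulting covariance, derived in Appendix C, depends on a third-order moment of the overlaps.

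**Proposition 3.3.** For large $q$ the design (3.10) satisfies Assumption 1. Suppose that the joint distribution of $(T_j,T_{j'})$ is invariant under permutations of the observations, where $j=j'$ is allowed. Then
$$n^2\,\mathrm{Cov}(\hat\mu_j,\hat\mu_{j'})=\frac{\sigma^4q^3}{4\pi^2s^2}\Big\{\frac{2E(Y^2Y^*)}{s^2n^3}+\frac{E(Y^*)}n-\pi^2+o(1)\Big\}. \tag{3.11}$$

**Theorem 3.2.** Every random scheme satisfies
$$\frac{\mathrm{Var}(\hat\mu_{\rm loo})}{\mathrm{Var}(\hat\mu)}\le\min\Big\{L,\ \frac4{27}L+4L^{6/7}\Big\}.$$
For fixed $k\ge2$, let $\Phi_k(h)$ be the supremum of this ratio for $k$-fold CV, over all $n$, $p$ and designs with leverages at most $h$. Let $\bar\Phi_k(h)$ be the corresponding supremum for leave-$(n/k)$-out. Then
$$\lim_{h\to1}(1-h)\,\Phi_k(h)=\frac4{27}\Big(1-\frac1k\Big)^2,\qquad \lim_{h\to1}(1-h)\,\bar\Phi_k(h)=\frac4{27}.$$

**Proof.** For $i\in T$, write the prediction error at observation $i$ as $f_{i,T}^\top y$. The vector $f_{i,T}$ is orthogonal to the columns of $X$, equals one at $i$, and vanishes on the rest of $T$.

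Let $F$ have columns $E(f_{i,T}\mid i\in T)$. Jensen's inequality gives $\bar Q\succeq FF^\top$. By (2.1),
$$\mathrm{Var}(n\hat\mu)\ge2\sigma^4\|\bar Q\|_F^2\ge2\sigma^4\|FF^\top\|_F^2 .$$
Proposition 3.2 with $\alpha=1$ gives the first assertion.

For $k$-fold CV, let column $i$ of $F$ be $f_{i,T}$, with $T$ the fold containing $i$. Then $n\hat\mu=|F^\top\varepsilon|^2$, and conditioning on the partition gives $\mathrm{Var}(n\hat\mu)\ge2\sigma^4E\|FF^\top\|_F^2$. Proposition 3.2 applies with $\alpha=sn/(n-1)$. If $n\le\sqrt L$, the ratio is at most $\sqrt L$. Otherwise $\alpha=s+O(L^{-1/2})$. This proves the upper bound for $\Phi_k$.

For the lower bounds we use (3.10). Its largest leverage is $1-d$, where $d=3/q-2/q^2$, and it is attained by the first $q$ rows. The leading $q\times q$ block of $M$ has the vector of ones as an eigenvector with eigenvalue one. Hence
$$\mathrm{Var}(n\hat\mu_{\rm loo})=2\sigma^4\sum_{i,j}\frac{M_{ij}^2}{d_i^2d_j^2}\ge\frac{2\sigma^4}{d^4}\ge\frac{2\sigma^4q^4}{81}.$$

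The expression in braces in (3.11) tends to $3\pi-\pi^2$ when $j=j'$, and to $-\pi^2$ for two different folds. Thus $k$-fold CV has $\mathrm{Var}(n\hat\mu)\sim\sigma^4q^3/(2s^2)$.

For independent splits the overlaps are hypergeometric, so $Y/n\to s^2$ and $Y^*/n\to\pi^2$ in probability. The covariance of two such test set errors equals $\mathrm{Var}(\bar\mu)$. Thus $\mathrm{Var}(n\bar\mu)\sim\sigma^4q^3/2$.

The two ratios are therefore at least $(1+o(1))4s^2q/81$ and $(1+o(1))4q/81$. Choosing the largest $q$ with $d\ge1-h$ gives $q\sim3L$ and completes the proof. ∎

## 4. Numerical Illustrations

The numbers in this section are evaluations of the formulas above, and involve no simulation. If $n\to\infty$ and $n_2/n\to\pi\in[0,1/2]$, identity (A.1) shows that $1-h^*$ tends to the root in $(5/8,1)$ of
$$(1-2\pi)\,d\,(d^2+2d-2)+\pi\,(3d^2-d-1)=0 .$$
The limiting threshold is $2-\sqrt3\approx0.268$ at $\pi=0$ and $(5-\sqrt{13})/6\approx0.232$ at $\pi=1/2$. Table 1 shows how little it depends on the number of folds.

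| | 10-fold | 5-fold | 4-fold | 2-fold |
|---|---|---|---|---|
| $h^*$ for $n=100$ | 0.267 | 0.261 | 0.258 | 0.237 |
| $h^*$ as $n\to\infty$ | 0.263 | 0.257 | 0.254 | 0.232 |
| $\lim_{h\to1}(1-h)\Phi_k(h)$ | 0.120 | 0.095 | 0.083 | 0.037 |

*Table 1: The threshold of Theorem 3.1 and the constant of Theorem 3.2.*

A reversal can be checked by hand. Regress $y=(1,-1,0,0)$ on $x=(2,2,1,1)$ without an intercept. The largest leverage is $0.4$, while $h^*(4,2)=(7-\sqrt{17})/8\approx0.360$. The six test sets of size two give errors $1$, $0$ and four times $1.7$. Hence $\bar\mu=1.3$, which is less than $\hat\mu_{\rm loo}=25/18$.

Table 14 of Markatou et al. (2005) concerns simple regression with $n=100$, normal errors and a uniformly distributed covariate. It reports approximate variances of $0.02132$ for 4-fold CV and $0.02139$ for leave-one-out. Such a design typically has largest leverage near $0.04$. By Theorem 3.1, with random partitions, leave-one-out has the smallest exact variance of the four estimators in that table.

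## 5. Discussion and Conclusion

The leverages are available before the response is observed, so the hypothesis of Theorem 3.1 is easy to check. It holds for every $n$ and every test set size up to $n/2$ when the leverages are at most $0.2$, the range that Huber (1981) regards as safe. In that range, the similarity of the leave-one-out training sets carries no cost in variance under the error models considered here. Theorem 3.2 shows that the familiar warning can be justified for least squares when some leverages are near one.

The results have three limitations. First, $h^*$ is exact for the ordering of the estimates and for normal errors with unrestricted covariance. For i.i.d. errors we have shown only that it is sufficient, under the conditions of Theorem 3.1 or Corollary 3.1, and we have not found the best threshold. Second, the variance comparisons assume that the linear model for the mean is correct, although the ordering of the estimates does not. Third, we have not treated test sets larger than half the sample.

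## Appendix A.

**Proof of Lemma 3.1.** The formula for $t_i^2$ holds at both values of $t_i$. Since $\sum_it_i=n_2-n\theta=\gamma$, we have $E(t_i)=\gamma/n$ and
$$\sum_{j\ne i}t_it_j=t_i(\gamma-t_i)=-\tau .$$
Thus $E(t_it_j)=-\tau/(n-1)$ for $i\ne j$. Also $E(t_i^2)-E(t_it_j)=\frac12E(t_i-t_j)^2=\omega$. It follows that $\omega=\tau+\gamma^2/n+\tau/(n-1)$, which proves (a).

For (b) it suffices to treat scalars $c_{ij}$, indexed by unordered pairs. By orthogonal projection, write $c_{ij}=c^0_{ij}+\phi_i+\phi_j$, where $\sum_{j\ne i}c^0_{ij}=0$ for every $i$. Then
$$\Gamma:=\sum_{i<j}(c_{ij}^0)^2\le\sum_{i<j}c_{ij}^2 .$$
The terms $\phi_i+\phi_j$ contribute the constant $-\tau\sum_i\phi_i$ to $U$. As the row sums of $c^0$ vanish,
$$U-EU=\sum_{i<j}1(i,j\in T)\,c^0_{ij}.$$

Let $p_m$ be the probability that $m$ given indices lie in $T$. The covariance of this sum with $t_l$ is $(p_2-p_3)\sum_{j\ne l}c^0_{lj}=0$. In its square, the coefficients of equal pairs, of pairs sharing one index, and of disjoint pairs sum to $\Gamma$, $-2\Gamma$ and $\Gamma$, respectively. The variance is therefore $(p_2-2p_3+p_4)\Gamma$, and
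$$p_2-2p_3+p_4=\frac{n_2(n_2-1)n_1(n_1-1)}{n(n-1)(n-2)(n-3)}=\omega\tau\,\frac{n-2}{n-3}.\qquad∎$$

**Proof of Lemma 3.2.** Write $\nu=\nu(d)$. Expanding, and using $\zeta=1-\theta+\theta/(n-1)$, gives
$$D(d)=\frac{\theta\,\chi(d)}{\nu^2d^2},\qquad \chi=\gamma\chi_0+(1-\gamma)\chi_1+\frac{d^2(1+\nu)}{n-1}, \tag{A.1}$$
where $\chi_0=d(d^2+2d-2)$ and $\chi_1=(3d^2-d-1)/2$.

On $[5/8,1]$ both $\chi_0$ and $\chi_1$ have first derivative at least $11/8$ and second derivative at least $3$. The last term of $\chi$ is increasing and convex, so $\chi$ obeys the same bounds.

On this interval $\nu\le d$. At $d=5/8$, both $\chi_0$ and $\chi_1$ are below $-0.22$, and the last term is at most $d^2(1+d)/3<0.22$. At $d=(1+\sqrt{13})/6$, we have $\chi_1=0$ and $\chi_0>0$. This locates the unique zero and gives the sign of $D$.

For $d\ge d_*$ put $x=d-d_*\le3/8$. Then
$$\chi(d)\ge\tfrac{11}8x+\tfrac32x^2\ge\tfrac{31}6x^2 .$$
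Since $\nu\ge(1+\gamma)d/2$, $\nu(d_*)\ge(4+\gamma)/8$ and $0\le\gamma\le1$,
$$0\le d\Big(\frac1{\nu(d_*)}-\frac1\nu\Big)=\frac{\gamma dx}{\nu\,\nu(d_*)}\le\frac{16\gamma x}{(1+\gamma)(4+\gamma)}\le\frac85x .$$
The required inequality follows from (A.1) and $2(8/5)^2<31/6$. ∎

At $d=1/\sqrt2$, both $\chi_0$ and $\chi_1$ are below $-0.06$, and the last term of $\chi$ is below $0.86/(n-1)$. Hence $h^*<1-1/\sqrt2$ for $n\ge16$, as stated in Corollary 3.1.

## Appendix B.

We write $\|\cdot\|_4$ for the Schatten 4-norm, so that $\|F\|_4^4=\|FF^\top\|_F^2$.

**Proof of Proposition 3.2.** Let $f_i$ be the columns of $F$. Put $\xi_i=1/d_i\le L$ and $N=E\|F\|_4^4$, which we may assume finite. We have
$$\sum_jM_{ij}F_{ji}=1,\qquad \sum_jM_{ij}^2=d_i .$$
Hence $|f_i|^2\ge\xi_i$, and
$$N\ge\sum_iE|f_i|^4\ge\sum_i\xi_i^2. \tag{B.1}$$
The first two bounds follow from $\|A\|_F^2\le(\mathrm{tr}A)^2=(\sum_i\xi_i)^2\le nN$ and from
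$$\|A\|_F^2=\sum_{i,j}\xi_i^2\xi_j^2M_{ij}^2\le\sum_{i,j}\xi_i^4M_{ij}^2=\sum_i\xi_i^3\le LN .$$

For the third bound put $\ell=L^{6/7}$ and $\mathcal I=\{i:\xi_i>\ell\}$. For $i\in\mathcal I$ let $a_i=\xi_i\sum_{j\in\mathcal I}M_{ij}^2$. If $i$ or $j$ is outside $\mathcal I$, then $\xi_i^2\xi_j^2\le\ell(\xi_i^3+\xi_j^3)$. For the other pairs use $\xi_i^2\xi_j^2\le(\xi_i^4+\xi_j^4)/2$. This gives
$$\|A\|_F^2\le2\ell N+L\sum_{i\in\mathcal I}\xi_i^2a_i. \tag{B.2}$$

For $i\in\mathcal I$ define $\eta_i$ and the nonnegative numbers $u_i$, $b_i$ by
$$\eta_i=\sum_{j\in\mathcal I}M_{ij}F_{ji},\qquad u_i^2=\frac{|f_i|^2}{\xi_i},\qquad b_i^2=\xi_i\sum_{j\notin\mathcal I}M_{ij}^2\,1(F_{ji}\ne0).$$
Then $E(b_i^2)\le\alpha(1-a_i)$. The Cauchy–Schwarz inequality gives $1-\eta_i\le u_ib_i$, and so
$$9(1-\eta_i)\le3\alpha u_i^2+\frac{27b_i^2}{4\alpha}\le\alpha^2u_i^4+\frac94+\frac{27b_i^2}{4\alpha}.$$
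Take expectations, multiply by $\xi_i^2$ and sum. By (B.1),
$$\frac{27}4\sum_{i\in\mathcal I}\xi_i^2a_i\le\alpha^2N+9\,E\sum_{i\in\mathcal I}\xi_i^2\eta_i. \tag{B.3}$$

Let $M_0$ and $F_0$ be the $\mathcal I\times\mathcal I$ blocks of $M$ and $F$, and let $\Xi=\mathrm{diag}(\xi_i:i\in\mathcal I)$. Hölder's inequality for Schatten norms gives
$$\sum_{i\in\mathcal I}\xi_i^2\eta_i=\mathrm{tr}(\Xi^2M_0F_0)\le\|\Xi^2M_0^{1/2}\|_F\,\|M_0^{1/2}\|_4\,\|F\|_4 .$$
The three factors satisfy
$$\|\Xi^2M_0^{1/2}\|_F^2=\sum_{i\in\mathcal I}\xi_i^3\le LN,\qquad \|M_0^{1/2}\|_4^4\le\sum_{i\in\mathcal I}d_i\le\frac N{\ell^3},\qquad E\|F\|_4\le N^{1/4}.$$
The expectation in (B.3) is therefore at most $L^{1/2}\ell^{-3/4}N=L^{-1/7}N$. Substitution in (B.2) gives
$$\|A\|_F^2\le\Big(\frac4{27}\alpha^2L+\frac{10}3L^{6/7}\Big)N.\qquad∎$$

## Appendix C.

We need a matrix that remains well conditioned when many of its rows are deleted. Fickus and Mixon (2012) study such matrices under the name of numerically erasure-robust frames.

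**Lemma C.1.** Let $p=q-1$ and $m=n-q$, with $n\sim q^{5/2}$. For large $q$ there is an $m\times p$ matrix $Z$, with rows $z_i^\top$, such that:

(i) $Z^\top Z=I$;

(ii) $\sum_i|z_i|^4\le24p^2/m$;

(iii) $Z_U^\top Z_U\succeq I/1200$ for every set $U$ of at least $m/3$ rows.

**Proof.** Let $G$ be an $m\times p$ matrix of independent standard normal entries, with rows $g_i^\top$. Since $E\|G^\top G/m-I\|_F^2=p(p+1)/m\to0$, the eigenvalues of $G^\top G/m$ lie in $[1/2,2]$ with probability tending to one. By Markov's inequality, $\sum_i|g_i|^4\le6mp^2$ with probability at least $1/2$.

We also use the inequality of Vapnik and Chervonenkis (1971). For fixed $\eta>0$ and large $m$, it states that the empirical frequencies of all half-spaces in $\mathbb R^p$ are within $\eta$ of their probabilities, except on an event of probability at most $4(2m+1)^{p+1}\exp(-m\eta^2/8)$. This bound tends to zero.

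A standard normal variable lies in $[-0.1,0.1]$ with probability less than $0.08$. Hence, with probability tending to one, every unit vector $v$ has $|v^\top g_i|\le0.1$ for at most $m/6$ indices. On this event $G_U^\top G_U\succeq(m/600)I$ for all $U$ in (iii). Choose $G$ with all three properties and put $Z=G(G^\top G)^{-1/2}$. ∎

**Proof of Proposition 3.3.** Pad $C$ and $Z$ with zero rows, so that $X=\sqrt{1-\delta}\,C+\sqrt\delta\,Z$. Write $I_U$ for the coordinate projection on a set $U$. For large $q$, every training set contains at least $m/3$ of the last $m$ observations. Thus $V\succeq\delta I/1200$, which verifies Assumption 1.

Given its size, $S_j\cap S_{j'}$ is uniformly distributed. The variance formula for sampling without replacement gives
$$E\Big\|Z^\top I_{S_j\cap S_{j'}}Z-\frac YnI\Big\|_F^2\le\sum_i|z_i|^4\to0. \tag{C.1}$$
When $j=j'$ this says that $E\|Z^\top I_SZ-sI\|_F^2\to0$.

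*The inverse of $V$.* Consider one split. Let $K$ be the number of test observations among the first $q$, and let $\Pi$ be the orthogonal projection on the null space of $I_SC$. If $0<K<q$, the matrix $C^\top I_SC$ has eigenvalue $0$ with multiplicity $K-1$, eigenvalue $K/q$ once, and eigenvalue $1$ otherwise. It equals $I$ when $K=0$ and vanishes when $K=q$.

Put $\Omega=\delta V^{-1}$ and $V_0=(1-\delta)C^\top I_SC+\delta sI$. Both $\Omega$ and $\delta V_0^{-1}$ have bounded operator norm, and
$$\Omega-\delta V_0^{-1}=\Omega\,(sI-Z^\top I_SZ)\,\delta V_0^{-1}.$$
The eigenvalues of $\delta V_0^{-1}-\Pi/s$ are $O(1/q)$, except for at most one, which is $O(1/(K+1))$. Since $K\to\infty$ in probability, (C.1) gives
$$E\|\Omega-\Pi/s\|_F^2\to0. \tag{C.2}$$

*The quadratic form.* We have $n_2\hat\mu(T)=\varepsilon^\top Q\varepsilon$, where
$$Q=(I_T-W)(I_T-W)^\top,\qquad W=I_SXV^{-1}X^\top I_T .$$
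Write
$$\sqrt\delta\,W=(W_1+I_SZ\Omega)X^\top I_T,\qquad W_1=\sqrt{(1-\delta)/\delta}\;I_SC\Omega .$$
Then $W_1^\top W_1=\Omega-\Omega Z^\top I_SZ\Omega$. By (C.1) and (C.2), the operator norm of $W_1$ is bounded and tends to zero in probability. Also $\Pi X^\top I_T=\Pi C^\top+O(\sqrt\delta)$ in operator norm.

It follows that $\sqrt\delta\,W-s^{-1}I_SZ\Pi C^\top$ has bounded operator norm tending to zero in probability. Its rank is at most $2q$, so the fourth power of its Schatten 4-norm has expectation $o(q)$. In addition, $\|\sqrt\delta\,I_T\|_4^4\le\delta^2n=o(q)$. Hölder's inequality now yields
$$E\|\delta Q-Q^0\|_F^2=o(q),\qquad Q^0=s^{-2}I_SZ\Pi Z^\top I_S, \tag{C.3}$$
and $\|Q^0\|_F^2=O(q)$.

*Two splits.* Conditioning on the test sets gives
$$n_2^2\,\mathrm{Cov}(\hat\mu_j,\hat\mu_{j'})=\sigma^4\{2E\,\mathrm{tr}(Q_jQ_{j'})+\mathrm{Cov}(\mathrm{tr}\,Q_j,\mathrm{tr}\,Q_{j'})\}. \tag{C.4}$$
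By (C.1) and (C.3),
$$\delta^2E\,\mathrm{tr}(Q_jQ_{j'})=s^{-4}E[(Y/n)^2\,\mathrm{tr}(\Pi_j\Pi_{j'})]+o(q).$$

The matrix $C\Pi C^\top$ is the coordinate projection on $T\cap\{1,\dots,q\}$ minus a projection of rank at most one. Thus $\mathrm{tr}(\Pi_j\Pi_{j'})$ is within $2$ of the size of $T_j\cap T_{j'}\cap\{1,\dots,q\}$. Given $Y^*$, which determines $Y$, that size has mean $qY^*/n$. Therefore
$$\delta^2E\,\mathrm{tr}(Q_jQ_{j'})=\frac{q\,E(Y^2Y^*)}{s^4n^3}+o(q). \tag{C.5}$$

Finally, $\mathrm{tr}\,Q=n_2-p+\mathrm{tr}\,V^{-1}$, and (C.2) gives $E(\mathrm{tr}\,\Omega-K/s)^2=o(q)$. Permutation invariance and the fixed size of the test sets imply
$$\mathrm{Cov}(K_j,K_{j'})=\frac{q(n-q)}{n-1}\Big(\frac{E(Y^*)}n-\pi^2\Big).$$
Hence
$$\delta^2\,\mathrm{Cov}(\mathrm{tr}\,Q_j,\mathrm{tr}\,Q_{j'})=\frac q{s^2}\Big(\frac{E(Y^*)}n-\pi^2\Big)+o(q). \tag{C.6}$$
Substituting (C.5) and (C.6) in (C.4), with $\delta=2/q$ and $n_2=\pi n$, proves (3.11). ∎

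## References

G. Afendras and M. Markatou. Optimality of training/test size and resampling effectiveness of cross-validation estimators of the generalization error. arXiv:1511.02980, 2015.

D. M. Allen. The relationship between variable selection and data augmentation and a method for prediction. *Technometrics*, **16**: 125–127, 1974.

S. Arlot and M. Lerasle. Choice of V for V-fold cross-validation in least-squares density estimation. *Journal of Machine Learning Research*, **17**(208): 1–50, 2016.

M. Bloznelis and F. Götze. Orthogonal decomposition of finite population statistics and its applications to distributional asymptotics. *The Annals of Statistics*, **29**: 899–917, 2001.

P. Burman. A comparative study of ordinary cross-validation, v-fold cross-validation and the repeated learning-testing methods. *Biometrika*, **76**: 503–514, 1989.

M. Fickus and D. G. Mixon. Numerically erasure-robust frames. *Linear Algebra and its Applications*, **437**: 1394–1407, 2012.

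G. H. Golub and G. Meurant. *Matrices, Moments and Quadrature with Applications*. Princeton University Press, 2010.

T. Hastie, R. Tibshirani and J. Friedman. *The Elements of Statistical Learning*. Springer, 2001.

P. J. Huber. *Robust Statistics*. Wiley, 1981.

M. Loog, T. Viering and A. Mey. Minimizers of the empirical risk and risk monotonicity. *Advances in Neural Information Processing Systems*, **32**, 2019.

M. Markatou, H. Tian, S. Biswas and G. Hripcsak. Analysis of variance of cross-validation estimators of the generalization error. *Journal of Machine Learning Research*, **6**: 1127–1168, 2005.

I. Nachum, R. Urbanke and T. Weinberger. Minimax limits of k-fold cross-validation via majority. arXiv:2605.25859, 2026.

C. Nadeau and Y. Bengio. Inference for the generalization error. *Machine Learning*, **52**: 239–281, 2003.

N. S. O'Connell and J. L. Speiser. A theory of cross-validation variance. arXiv:2611.14463, 2026.

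E. Pintelas. The variance of cross-validation in the proportional regime: exact laws and critical learners. arXiv:2612.41595, 2026.

J. Shao. Linear model selection by cross-validation. *Journal of the American Statistical Association*, **88**: 486–494, 1993.

V. N. Vapnik and A. Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and its Applications*, **16**: 264–280, 1971.

C. F. J. Wu. Jackknife, bootstrap and other resampling methods in regression analysis. *The Annals of Statistics*, **14**: 1261–1295, 1986.

Y. Zhang and Y. Yang. Cross-validation for selecting a model selection procedure. *Journal of Econometrics*, **187**: 95–112, 2015.
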